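# The Third Class: Minimum-Risk Linear Features Can Be Approximated for Two Gaussian Populations but Not for Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Given Gaussian classes with arbitrary means and covariances, which $r$ linear features minimize the Bayes risk? The question dates from the 1960s and is usually replaced by a divergence surrogate or left to local search. We determine when the risk itself admits a polynomial-time approximation scheme. For two classes, a subspace within $\varepsilon$ of the minimum can be found in time $\mathrm{poly}(L)+\exp(O(\log^7(1/\varepsilon)))$, where $L$ is the input length. A relative error $\varepsilon$, which is the meaningful guarantee for rare events, is attainable in quasi-polynomial time on polynomially conditioned inputs, and the same holds for the expectile of the misclassification cost. For three classes, approximating the minimum within an absolute constant is NP-hard, even with equal priors, zero means and covariances between $I/2$ and $2I$. The two-class algorithm rests on a stationarity condition for covariances reweighted onto the classification errors.

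## I. Introduction

Linear feature extraction precedes the classifier in detection, speech recognition, remote sensing and diagnosis. The features are commonly chosen for the variance they retain, although the system is judged by its errors.

Tembine [1] calls the resulting failure a *Risk Shadow*: a projection can keep almost all the variance and erase a rare, costly class. He proposes selecting the subspace by the decision risk, and he studies covariances reweighted toward costly events. He does not ask whether the risk-minimizing subspace can be computed. That question is already difficult in the basic model of discriminant analysis:

> Given Gaussian classes with known, unequal means and covariances, can one efficiently find $r$ linear features whose Bayes risk is nearly minimal?

The answer depends on the number of classes. With two classes, reweighting each covariance onto the errors shows that an optimal subspace is within one dimension of being invariant. This confines the search to a quasi-polynomial family. With three classes there are two covariance differences, which need not commute, and they can encode Max-Cut.

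### Related Work on Minimum-Error Feature Extraction

A first line of work solves special cases. Fisher's direction is optimal for two classes with equal covariances [4]. For two classes with equal means, extreme generalized eigenvectors are optimal. This goes back to Kadota and Shepp [2], and [5] treats several $f$-divergences. A single feature is studied in [6], [7] and, for several classes with a common covariance, in [8]. Lartigue and Mukherjee [9] note the absence of a formula in the general case.

A second line replaces the risk by the Kullback–Leibler, Bhattacharyya or Chernoff distance [4], [10]–[13]. Bajović, Sinopoli and Xavier [12] regard the error probability as intractable. They optimize surrogates globally for one feature and greedily for more. Chen and Kortje [13] give Kullback–Leibler projections for two parameter regimes. A maximizer of a surrogate need not minimize the risk.

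A third line works with the risk directly. Guseman, Peters and Walker [3] differentiate it with respect to the feature matrix, which supports local optimization. Theirs is the closest predecessor of our Theorem 1. General methods for optimization over a bounded number of quadratic forms [14] are exponential in $r$.

A fourth line concerns hardness. Selecting *coordinates* is NP-hard for divergence criteria, already with two classes [12], but this says nothing about arbitrary subspaces. Matrix optimization problems such as the noncommutative Grothendieck problem are hard to approximate [15]. Those instances may use many matrices, whereas three classes supply only two.

To our knowledge, the following question had no answer in either direction:

> *For which numbers of classes does minimum-risk linear feature extraction have a polynomial-time approximation scheme?*

We take the viewpoint of [1] but use none of its theorems. We also borrow Hellinger transforms and infinitely divisible experiments [16], low-rank updates of rational matrix functions [17], dynamic programming over matched moments [18], and the passage from Cayley expanders to expansion on matrices [19].

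### Contributions

1. For two classes, some optimal subspace is almost invariant (Theorem 1). Some nearly optimal projector is close to a low-rank correction of a spectral projector (Theorem 2).
2. We give a relative-error scheme (Theorem 3) and an additive polynomial-time scheme (Theorem 4). Both allow arbitrary $r$ and unequal priors and costs.
3. The relative-error scheme extends to the expectile objective of [1] (Theorem 5).
4. For three or more classes, no polynomial-time approximation scheme exists unless P = NP (Theorem 6).

## Table of Notations

| Symbol | Description |
|---|---|
| $d,\ r,\ K$ | Ambient dimension, number of features, number of classes |
| $w_k$ | Prior of class $k$ times the cost of misclassifying it |
| $R(V),\ R_r$ | Bayes risk on the subspace $V$, and its minimum over $\dim V\le r$ |
| $\Pi_V$ | Orthogonal projector onto $V$ |
| $(S,a)$ | Projected covariance and mean of class 1 |
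| $C(\beta)$ | Chernoff function |
| $L,\ N$ | Input bit length, and a bound on the numerical parameters |
| $\Vert\cdot\Vert,\ \Vert\cdot\Vert_F,\ \Vert\cdot\Vert_1$ | Operator, Frobenius and trace norms |

## II. Problem Formulation

Class $k\in\{0,\dots,K-1\}$ has law $\mathcal N(\mu_k,\Sigma_k)$ on $\mathbb R^d$, with $\Sigma_k\succ0$. The weights $w_k$ are positive and sum to one. The input is rational, and $1\le r<d$.

**Definition 1 (Minimum-Risk Features).** Let $p_k^V$ be the density of the projection of class $k$ onto a subspace $V$. Set
$$
R(V)=1-\int\max_k w_kp_k^V,\qquad R_r=\min_{\dim V\le r}R(V).
$$

The minimum exists by compactness. Enlarging $V$ cannot increase $R(V)$. Changing each class law by at most $t$ in total variation changes $R(V)$ by at most $t$. We use the standard bound [20]
$$
\mathrm{TV}\big(\mathcal N(a,S),\mathcal N(a,S')\big)=O\big(\|S^{-1/2}(S'-S)S^{-1/2}\|_F\big).\tag{1}
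$$
Square roots and eigendecompositions are computed to polynomially many bits. The resulting errors are absorbed by (1) or by Proposition 2 below.

### A. Two-Class Normal Form

For $K=2$, an affine change of coordinates gives the laws $\mathcal N(0,I)$ and $\mathcal N(m,\Sigma)$, with $\Sigma=\mathrm{diag}(\sigma_1\le\dots\le\sigma_d)$. On $V$ they become $p_0=\mathcal N(0,I)$ and $p_1=\mathcal N(a,S)$, where $a=\Pi_Vm$ and $S$ is the compression of $\Sigma$ to $V$. The risk is $\int\min(w_0p_0,w_1p_1)$.

Let $N\ge10$ be an integer upper bound on
$$
d,\quad 1/\varepsilon,\quad \|\Sigma\|,\quad \|\Sigma^{-1}\|,\quad |m|,\quad |\ln(w_0/w_1)|.
$$
Thus one class may be exponentially rare in $N$. A pair $(S,a)$ is *bounded* if its dimension, $\|S\|$, $\|S^{-1}\|$ and $|a|$ are at most $2N$.

### B. The Chernoff Function

**Definition 2 (Chernoff Function).** For equivalent laws $p_0,p_1$ and $0\le\operatorname{Re}\beta\le1$, write $e^{-C(\beta)}=\int p_0^\beta p_1^{1-\beta}$.

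Chernoff functions add over independent observations. Let $s_i$ be the eigenvalues of $S$, and put $S_\beta=(1-\beta)I+\beta S$. Gaussian integration gives
$$
2C(\beta)=\beta(1-\beta)\,a^\top S_\beta^{-1}a+\sum_i k_\beta(s_i),\qquad
k_\beta(s)=\ln(1-\beta+\beta s)-\beta\ln s.\tag{2}
$$
We call $a^\top S_\beta^{-1}a$ the *mean term*. Since $\operatorname{Re}(1-\beta+\beta s)\ge\min(1,s)$, principal logarithms apply, and $\|S_\beta^{-1}\|\le2N$ for bounded pairs.

Mellin inversion of $\min(x,y)$ and Fubini's theorem give, for every $\alpha\in(0,1)$,
$$
R=\frac1{2\pi}\int_{\mathbb R}\frac{w_0^\beta w_1^{1-\beta}e^{-C(\beta)}}{\beta(1-\beta)}\,dt,\qquad\beta=\alpha+it.\tag{3}
$$

## III. Structure of Minimum-Risk Subspaces for Two Classes

### A. Error-Weighted Covariance Characterization

**Theorem 1 (Almost Invariance).** *Some subspace $V$ attaining $R_r$ satisfies*
$$
\dim(V+\Sigma V+\mathbb Rm)\le\dim V+1.
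$$

*Proof.* Take an optimal $V$ of least dimension. We may assume $V\ne\{0\}$. Let the columns of $X$ be an orthonormal basis of $V$. In these coordinates put $u=w_1p_1-w_0p_0$ and $\mathcal A=\{u>0\}$, and define
$$
G_0=w_0\int_{\mathcal A}\nabla^2p_0,\qquad
G_1=w_1\int_{\mathcal A}\nabla^2p_1=-w_1\int_{\mathcal A^c}\nabla^2p_1.
$$
The Hessian of a Gaussian density is that density times a centered quadratic. So $G_0$ and $-G_1$ are centered second moments reweighted onto the false alarms and the misses.

Keep the test $\mathcal A$ fixed and vary $X$. Its risk is $w_1-\Phi(X)$, where
$$
\Phi(X)=w_1\mathcal N(X^\top m,X^\top\Sigma X)(\mathcal A)-w_0\mathcal N(0,X^\top X)(\mathcal A).
$$
The function $\Phi$ is smooth on full-rank matrices and is maximal at $X$. The derivative of a Gaussian density in its covariance is half its Hessian. Hence, for some vector $g$,
$$
\Sigma XG_1-XG_0+mg^\top=0.\tag{4}
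$$

We claim that $G_0-G_1\succ0$. For a unit vector $y$,
$$
y^\top(G_0-G_1)y=-\int_{\mathcal A}\partial_y^2u.
$$
On a line parallel to $y$, the log-likelihood ratio is a polynomial of degree at most two, so $\mathcal A$ meets the line in at most two intervals. Each finite endpoint contributes $|\partial_yu|$ to the right side. The contribution is positive where $u$ changes sign, because such a zero is simple. If the integral vanishes, then $u$ keeps its sign on almost every such line. Integrating out $y$ then leaves the risk unchanged, contrary to the minimality of $\dim V$. This proves the claim.

If $G_1$ is invertible, (4) gives $\Sigma V\subseteq V+\mathbb Rm$. Otherwise, every nonzero $y\in\ker G_1$ has $G_0y\neq0$ and $XG_0y=(g^\top y)m$. Thus $m\in V$ and $g^\top y\ne0$, so $\ker G_1$ is a line. By (4), $\Sigma$ maps a hyperplane of $V$ into $V$. The bound follows in both cases. ∎

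### B. Comparing Risks in Relative Error

**Proposition 1 (Spreading the Spectrum).** *Suppose that, for each $i$, either $1\le s_i\le s_i'$ or $0<s_i'\le s_i\le1$. Then*
$$
\tfrac12\sum_i\big[k_\beta(s_i')-k_\beta(s_i)\big]
$$
*is the Chernoff function of a pair of equivalent laws. In particular, spreading the eigenvalues in this way, with the mean term unchanged, cannot increase the risk.*

*Proof.* It suffices to treat one eigenvalue. Since $k_\beta(s)=k_{1-\beta}(1/s)$, we may assume $s=1+\delta$ and $s'=1+\delta'$ with $0\le\delta\le\delta'$.

Let $T\ge0$ be infinitely divisible with zero drift and Lévy density $(e^{-x/\delta'}-e^{-x/\delta})/(2x)$, where $e^{-x/0}=0$. Frullani's integral gives
$$
\mathbb Ee^{-\beta T}=\Big(\frac{1+\beta\delta}{1+\beta\delta'}\Big)^{1/2}.
$$
Let $q_1$ be the law of $T$ and let $q_0\propto e^{-T}q_1$. This pair has the required Chernoff function.

By (3), the new risk equals the risk of the old experiment with an independent observation appended. Appending an observation cannot increase the risk. ∎

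**Proposition 2 (Relative Comparison).** *There are absolute constants $c_1,c_2$ with the following property. Put*
$$
\mathcal B=\{\beta:\ 0\le\operatorname{Re}\beta\le1,\ |\operatorname{Im}\beta|\le N^{c_1}\}.
$$
*Let two bounded pairs have Chernoff functions $C,C'$ and risks $R,R'$. Let $C''$ be any Chernoff function, possibly zero. If $|C'-C-C''|\le N^{-c_2}$ on $\mathcal B$, then $R'\le(1+1/N)R$.*

*Moreover, $R\ge e^{-N^{O(1)}}$, and $R$ can be evaluated to relative error $1/N$ in time $N^{O(1)}$.*

*Proof.* Put $b(\alpha)=w_0^\alpha w_1^{1-\alpha}e^{-C(\alpha)}$, and let $\alpha$ minimize $b$ on $[0,1]$. We first show that
$$
b(\alpha)\le N^{O(1)}R.\tag{5}
$$

Work under the Gaussian law proportional to $p_0^\alpha p_1^{1-\alpha}$. The variable $\Lambda=\ln(w_0p_0/w_1p_1)$ is a polynomial of degree at most two in standard Gaussians, with coefficients $N^{O(1)}$. It satisfies $\mathbb E\Lambda=(\ln b)'(\alpha)$ and
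$$
R=b(\alpha)\,\mathbb E\min\big(e^{(1-\alpha)\Lambda},e^{-\alpha\Lambda}\big).
$$
By hypercontractivity, its fourth central moment is at most $81$ times its squared variance. Hence each of the events $\Lambda\ge\mathbb E\Lambda$ and $\Lambda\le\mathbb E\Lambda$ has probability at least an absolute constant $c_0>0$.

If $\alpha=0$, then $\mathbb E\Lambda\ge0$ and the integrand equals one on $\{\Lambda\ge0\}$. This gives (5). The case $\alpha=1$ is symmetric.

Otherwise $\mathbb E\Lambda=0$. Either $\mathbb P(0\le\Lambda\le1)\ge c_0/2$, or $\min(1,\Lambda_+)$ has variance at least $c_0^2/2$. In the latter case, the Gaussian Poincaré and Cauchy–Schwarz inequalities give
$$
c_0^2/2\le\mathbb E\big[|\nabla\Lambda|^2\mathbf 1_{0<\Lambda<1}\big]\le N^{O(1)}\,\mathbb P(0\le\Lambda\le1)^{1/2}.
$$
The integrand is at least $1/e$ on this event. This proves (5), and with (2) it gives $R\ge e^{-N^{O(1)}}$.

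Since $|(\ln b)'|\le N^{O(1)}$, we can move $\alpha$ to distance $N^{-O(1)}$ from $\{0,1\}$ while at most doubling $b(\alpha)$. The product experiment with Chernoff function $C+C''$ has a risk $R''\le R$. On the line $\operatorname{Re}\beta=\alpha$, the numerators in (3) for $R'$ and $R''$ are bounded in modulus by their values at $\alpha$, hence by $2b(\alpha)$. Splitting the integral at $|t|=N^{c_1}$ yields
$$
|R'-R''|\le b(\alpha)\,O\big(N^{O(1)-c_2}+N^{-c_1}\big).
$$
By (5), this is at most $R/N$ for large $c_1,c_2$. A Riemann sum for the same truncated integral evaluates $R$. ∎

**Proposition 3 (Few Spectral Statistics).** *For each constant $c$, there are $\nu=O(\log^2N)$ explicit functions $f_l:[1/(2N),2N]\to[-1,1]$ with the following properties. Their span contains the constants. For every $\beta\in\mathcal B$, the function $s\mapsto(1-\beta+\beta s)^{-1}$ is uniformly within $N^{-c}$ of a combination of the $f_l$ whose coefficients have modulus at most $2N$.*

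*Proof.* For $\beta\ne0$, the pole is $s_*=1-1/\beta$. It satisfies $\operatorname{Re}s_*\le1$ and $|s_*-1|\ge N^{-c_1}/2$, and it lies outside the open disc with diameter $[0,1]$. Therefore
$$
|s-s_*|\ge\varrho(s):=\min\big(s,\ \max(|s-1|,N^{-c_1}/4)\big).
$$
Partition $[1/(2N),2N]$ into $O(\log N)$ intervals $I$, with centers $s_I$ and half-lengths $\ell_I\le\varrho(s_I)/2$. Take the functions $\mathbf 1_I(s)\big((s-s_I)/\ell_I\big)^j$ for $0\le j\le O(\log N)$. On each interval, the geometric series for $(1-\beta+\beta s)^{-1}$ has $j$-th coefficient at most $2N\,2^{-j}$ in modulus. ∎

### C. Low-Rank Deviation from a Spectral Subspace

On bounded pairs, $C(\beta)$ is $N^{O(1)}$-Lipschitz in $(S,a)$, uniformly on $\mathcal B$. We may therefore perturb the input so that all $\sigma_j$ and $m_j$ lie on a grid of mesh $N^{-O(1)}$ and the $\sigma_j$ are distinct. By Proposition 2, every risk changes by a factor of at most $1+1/N$. We assume this has been done in Theorem 2 and in the proof of Theorem 3.

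**Theorem 2 (Low-Rank Deviation).** *For each constant $c$, there is a subspace $V'$ with $\dim V'\le r$ and $R(V')\le(1+1/N)R_r$ such that*
$$
\|\Pi_{V'}-E-E'\|\le N^{-c}.
$$
*Here $E$ projects onto the first $q$ and last $p$ coordinates, for some $p+q\le r$, and $E'$ is symmetric of rank $O(\log^2N)$.*

*Proof.* The proof has three steps.

*1. Splitting the covariance.* Take $V$ from Theorem 1, with pair $(S,a)$. Put $W=(V+\Sigma V+\mathbb Rm)^\perp$ and $H=V\oplus W$. Then $H$ has codimension at most one, the compression $T$ of $\Sigma$ to $H$ preserves $V$ and $W$, and $\Pi_Hm=a$.

Fix an orthonormal eigenbasis of $T$ whose vectors lie in $V$ or in $W$. Let
$$
U=\operatorname{span}\{f_l(S)a:\ l\le\nu\}\subseteq V,
$$
using Proposition 3 with a sufficiently large precision exponent. Note that $a\in U$.

*2. Exchanging eigenvectors.* Suppose $S$ has $p$ eigenvalues at least $1$ and $q$ eigenvalues below $1$. Let $F_+$ be spanned by $p$ basis vectors with the largest eigenvalues, and $F_-$ by $q$ with the smallest.

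Let $V_+$ be spanned by the basis vectors of $V$ that have eigenvalue at least $1$ and are not in $F_+$. Exactly $\dim V_+$ basis vectors of $F_+$ lie in $W$. Replace $V_+$ by $\Pi_{V_+}U$, together with enough of those vectors to restore the dimension. Do the same below $1$, using $F_-$, and call the result $V'$. Then
$$
U\subseteq V'\subseteq H,\qquad\dim V'=\dim V,\qquad\operatorname{rank}(\Pi_{V'}-\Pi_{F_+}-\Pi_{F_-})\le4\nu.
$$

The compression $S'$ of $T$ to $V'$ is block diagonal along these pieces. By Cauchy interlacing, the $j$-th smallest eigenvalue on $\Pi_{V_+}U$ is at least the $j$-th smallest on $V_+$. The added eigenvalues are at least as large as every eigenvalue on $V_+$. The reverse inequalities hold below $1$. Thus the spectrum is spread as in Proposition 1.

For $\beta\in\mathcal B$, Proposition 3 gives $x$ in the complex span of $U$ whose residual $e=a-S_\beta x$ is smaller than any prescribed power of $1/N$. Since $U\subseteq V'$, we also have $S'_\beta x=a-\Pi_{V'}e$. Both mean terms are therefore within $4N^2|e|$ of $a^\top x$. Propositions 1 and 2 give $R(V')\le(1+1/N)R(V)$.

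*3. Returning to coordinates.* Extend $T$ by the identity on $H^\perp$, obtaining $\widetilde T$. Then $\operatorname{rank}(\widetilde T-\Sigma)\le2$.

If $p>0$, choose $\vartheta\in(\sigma_{d-p},\sigma_{d-p+1})$ at distance $N^{-O(1)}$ from the spectra of both $\Sigma$ and $\widetilde T$. By interlacing, $T$ has $p$ or $p-1$ eigenvalues above $\vartheta$. Hence $\Pi_{F_+}$ differs from the spectral projector $\mathbf 1(\widetilde T>\vartheta)$ by rank at most two.

Newman's construction [21] gives, for $n\ge5$, a real rational function of degree at most $n$ that is within $3e^{-\sqrt n}$ of $\operatorname{sign}x$ on $e^{-\sqrt n}\le|x|\le1$. After rescaling, a rational function $P/Q$ of degree $n=O(\log^2N)$ approximates $\mathbf 1(x>\vartheta)$ within $N^{-c}/4$ on both spectra.

The polynomial $P(x)Q(y)-Q(x)P(y)$ is divisible by $x-y$. Consequently
$$
Q(\widetilde T)\Big[\tfrac PQ(\widetilde T)-\tfrac PQ(\Sigma)\Big]Q(\Sigma)=\sum_{i,j<n}c_{ij}\,\widetilde T^i(\widetilde T-\Sigma)\Sigma^j,
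$$
and this matrix has rank at most $2n$. So $\Pi_{F_+}-\mathbf 1(\Sigma>\vartheta)$ is within $N^{-c}/2$ of a symmetric matrix of rank $O(\log^2N)$. The same argument applies to $F_-$. ∎

## IV. Approximation Schemes for Two Classes

### A. Relative Error

**Theorem 3 (Relative-Error Scheme).** *A subspace of dimension at most $r$ and risk at most $(1+\varepsilon)R_r$ can be computed deterministically in time $\mathrm{poly}(L)+\exp(O(\log^7N))$.*

*Proof.* Fix a large constant $c$. Write the correction in Theorem 2 as $Z\Omega Z^\top$, where $\Omega=\mathrm{diag}(I_\rho,-I_\rho)$, $\rho=O(\log^2N)$, and $Z$ has entries in $[-2,2]$. Round $Z$ to a sufficiently fine grid of inverse-polynomial mesh. Then
$$
M(Z):=E+Z\Omega Z^\top
$$
is within $2N^{-c}$ of $\Pi_{V'}$.

*1. The algorithm.* Try every pair $(p,q)$. Let $\mathcal F$ consist of the diagonal matrices $I$, $\Sigma$, and the matrices $f_l(\Sigma)$ rounded to the grid. With $Y=[Z\ \ m]$, define the *signature* of $Z$ to be the list
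$$
Y^\top FEY,\qquad Y^\top F(I-E)Y\qquad(F\in\mathcal F).
$$
It has $O(\log^6N)$ entries, each with $N^{O(1)}$ possible values, and it is a sum over the rows of $Z$. Each row has $\exp(O(\log^3N))$ possible values.

Process the rows in order, keeping one partial matrix for each partial signature. In time $\exp(O(\log^7N))$ this produces a representative $\widetilde Z$ of every attainable signature. For each representative, form the spectral subspace $\widetilde V$ of $M(\widetilde Z)$ for eigenvalues above $1/2$. Among those of dimension at most $r$, return the one with the smallest evaluated risk.

*2. What the signature determines.* Let $\widetilde Z$ have the same signature as $Z$. The identity
$$
\det(xI-M(Z))=\det(xI-E)\,\det\big(I-\Omega Z^\top(xI-E)^{-1}Z\big)
$$
shows that $M(\widetilde Z)$ and $M(Z)$ have the same eigenvalues. Thus $\dim\widetilde V=\dim V'$ and $\|M(\widetilde Z)-\Pi_{\widetilde V}\|\le2N^{-c}$.

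Fix $\beta\in\mathcal B$, put $D=\beta(\Sigma-I)$, and consider
$$
\det(I+MD),\qquad m^\top(I+MD)^{-1}Mm.\tag{6}
$$
If $M=\Pi_V$, then $I+MD$ is block triangular with diagonal blocks $S_\beta$ and $I$. The two quantities are then $\det S_\beta$ and the mean term, and $\|(I+MD)^{-1}\|\le N^{O(1)}$. Perturbing such an $M$, and $D$, by $N^{O(1)-c}$ therefore changes the first quantity relatively, and the second absolutely, by $N^{O(1)-c}$. These $O(1)$ exponents do not depend on $c$.

By Proposition 3, some diagonal matrix $g$ in the complex span of $\mathcal F$ is within $2N^{-c}$ of $(I+D)^{-1}$. Put
$$
\widehat D=(g^{-1}-I)E+D(I-E),\qquad \Xi=I+E\widehat D.
$$
Then $\|\widehat D-D\|\le N^{O(1)-c}$, and
$$
\Xi^{-1}=gE+(I-E),\qquad\widehat D\,\Xi^{-1}=(I-g)E+D(I-E).
$$
Apply the determinant lemma and the Woodbury identity to $I+M(Z)\widehat D=\Xi+Z\Omega Z^\top\widehat D$. They express both quantities in (6), with $\widehat D$ in place of $D$, through terms independent of $Z$ and the four arrays
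$$
Z^\top\widehat D\,\Xi^{-1}Z,\qquad Z^\top\widehat D\,\Xi^{-1}Em,\qquad m^\top\Xi^{-1}Z,\qquad Z^\top m.
$$
The signature determines all four. So these quantities agree exactly for $Z$ and $\widetilde Z$.

*3. Comparing the risks.* Throughout $\mathcal B$, the mean terms of $V'$ and $\widetilde V$ differ by $N^{O(1)-c}$, and the ratio of their determinants is within $N^{O(1)-c}$ of one. The continuous logarithm of this ratio vanishes at $\beta=0$, so it is equally small. The case $\beta=1$ controls $\ln\det S$.

For large $c$, formula (2) and Proposition 2 give $R(\widetilde V)\le(1+1/N)R(V')$. The total loss is a factor $1+O(1/N)$. Replacing $N$ by a constant multiple finishes the proof. ∎

### B. Additive Error without Conditioning Assumptions

**Theorem 4 (Polynomial-Time Approximation Scheme).** *For any two Gaussian classes, a subspace of dimension at most $r$ and risk at most $R_r+\varepsilon$ can be computed deterministically in time $\mathrm{poly}(L)+\exp(O(\log^7(1/\varepsilon)))$.*

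*Proof.* It suffices to achieve error $O(\varepsilon)$ when $1/\varepsilon\ge10$ is an integer. Put $\delta_j=\sigma_j-1$. Risk $O(\varepsilon)$ is immediately attainable in four cases.

- If some $w_k\le\varepsilon$, use any subspace.
- If some $\sigma_j\notin[\varepsilon^4,\varepsilon^{-4}]$, use coordinate $j$. An interval of $1/\varepsilon$ standard deviations around the mean of the narrower class separates the classes.
- If the preceding case fails and $|m|\ge\varepsilon^{-3}$, use the direction $m$ and Chebyshev's inequality.
- If the preceding cases fail and the $r$ largest $\delta_j^2$ sum to more than $\varepsilon^{-10}$, use those coordinates. Indeed, $R\le e^{-C(1/2)}$ and $C(1/2)\ge\sum\delta_j^2/(4(1+\sigma_j)^2)$.

Assume none of these holds. Then every compression to at most $r$ dimensions satisfies $\|S-I\|_F^2\le\varepsilon^{-10}$.

*Case $r\le\varepsilon^{-25}$.* Round the $\sigma_j$ to multiples of $\varepsilon^{30}$. By (1), this changes every relevant risk by $O(\varepsilon)$. In each eigenspace of dimension above $r+1$, fix an $(r+1)$-dimensional subspace containing the component of $m$. A rotation of the eigenspace that fixes this component moves the projection of any candidate $V$ into the fixed subspace, and it preserves both laws. We may therefore restrict to dimension $\varepsilon^{-O(1)}$. Apply Theorem 3 with $N=\varepsilon^{-O(1)}$.

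*Case $r>\varepsilon^{-25}$.* At most $\varepsilon^{-12}$ coordinates have $|\delta_j|>\varepsilon$. Let $H_0$ be spanned by those coordinates and $m$. The block of $\Sigma$ between $H_0$ and $H_0^\perp$ has rank at most one and norm at most $\varepsilon$, and it is supported on coordinates with $|\delta_j|\le\varepsilon$. Deleting it costs $O(\varepsilon)$ by (1). The model is then a product, with zero means on $H_0^\perp$.

An optimal subspace lies in $H_0\oplus V_1$ for some $V_1\subseteq H_0^\perp$ of dimension at most $r$. By interlacing and Proposition 1, we may replace $V_1$ by the span of $p$ top and $q$ bottom eigenvectors on $H_0^\perp$, with $p+q\le r$.

If the total dimension exceeds $r$, delete the $\dim H_0$ chosen eigenvectors whose eigenvalues are closest to one. Their squared deviations from one sum to at most
$$
\frac{2\varepsilon^{-10}(\varepsilon^{-12}+1)}r\le\varepsilon^2,
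$$
so the deletion costs $O(\varepsilon)$. What remains is again $H_0$ plus top and bottom eigenvectors. There are $O(r^2)$ such candidates. Evaluate each by Proposition 2 and return the best. ∎

### C. The Expectile of the Misclassification Cost

Let class $k$ have prior $\pi_k$ and misclassification cost $\gamma_k>0$, and let $Y$ be the incurred cost. For $\tau\in[1/2,1)$, put $\psi(x)=\tau x_+-(1-\tau)(-x)_+$. The $\tau$-expectile of $Y$ [22] is the root $t$ of $\mathbb E\psi(Y-t)=0$. The exp2PCA objective of [1] minimizes it over subspaces and classifiers. Denote the infimum by $t^*$.

**Theorem 5 (Expectile Risk).** *Suppose $N$ also bounds $|\ln\pi_k|$, $|\ln\gamma_k|$ and $\ln\frac1{1-\tau}$. A subspace and a classifier with expectile at most $(1+\varepsilon)t^*$ can be found within the time bound of Theorem 3.*

*Proof.* If $e_k$ are the class error probabilities and $t>0$, then
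$$
\mathbb E\psi(Y-t)=\sum_kw_k(t)e_k-(1-\tau)t,\qquad w_k(t)=\pi_k\big[\psi(\gamma_k-t)-\psi(-t)\big].
$$
Here $w_k(t)/(\pi_k\gamma_k)\in[1-\tau,\tau]$. For $t>t^*$, Theorem 3 with these weights finds a subspace and a test with $\sum_kw_k(t)e_k\le(1+\varepsilon)(1-\tau)t$.

Conversely, $\mathbb E\psi(Y-t)$ has slope at most $-(1-\tau)$ in $t$. A weighted risk of at most $(1+\varepsilon')(1-\tau)t$ therefore certifies an expectile of at most $(1+\varepsilon')t$.

The expectile lies between the mean and the maximum of $Y$, so $e^{-N^{O(1)}}\le t^*\le e^N$. Try the $N^{O(1)}$ powers of $1+\varepsilon$ covering this range, and keep the best certificate. Its value is $(1+O(\varepsilon))t^*$. Rescale $\varepsilon$. ∎

## V. Fundamental Limits for Three Classes

**Theorem 6 (No Approximation Scheme for Three Classes).** *There is an absolute constant $\varepsilon_0>0$ such that approximating $R_r$ within additive error $\varepsilon_0$ is NP-hard for three classes. This holds with $w_k=1/3$, $\mu_k=0$ and $I/2\preceq\Sigma_k\preceq2I$. Finding a subspace of dimension at most $r$ and risk at most $R_r+\varepsilon_0$ is also NP-hard.*

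The proof uses two published results.

- **Gap Max-Cut** [23]. There is $\gamma>0$ for which the following is NP-hard. Given an $n$-vertex graph of maximum degree three and a number $t$, decide whether its maximum cut $\mathrm{mc}$ satisfies $\mathrm{mc}\ge t$ or $\mathrm{mc}\le t-\gamma n$.
- **Selberg's spectral gap** (see [24]). Let $s_1=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $s_2=s_1^\top$. There is $\lambda>0$ with the following property. If a unitary representation of $\mathrm{SL}_2(\mathbb Z)$ factors through some $\mathrm{SL}_2(\mathbb Z/M\mathbb Z)$, then $\sum_j|s_jv-v|^2\ge\lambda|v|^2$ for every $v$ orthogonal to the invariant vectors.

*Proof.* Let $\theta,\xi,\eta,\kappa$ be small constants, chosen at the end. All implied constants below are absolute, and $n$ is large. The proof has five steps.

*1. Two matrices that single out the vertices.* Put $q=n^2$ and assign distinct primes $p_u\in[q,2q]$ to the vertices. Let $H_u$ be the space of real zero-sum functions on the projective line over $\mathbb F_{p_u}$. It has dimension $p_u$.

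The action of $\mathrm{SL}_2(\mathbb Z)$ on each line is doubly transitive, so $H_u$ is absolutely irreducible. The $H_u$ are pairwise inequivalent because their dimensions differ. Put $H=\bigoplus_uH_u$ and $h=\dim H\in[nq,2nq]$. Let $U_1,U_2$ be the orthogonal matrices representing $s_1,s_2$ on $H$.

By Schur's lemma, the matrices commuting with $U_1$ and $U_2$ are those of the form $\bigoplus_ux_uI$. For an orthogonal projector $X$, let $\bar X$ be the nearest such matrix. Its coefficients $x_u$ are the normalized traces of the diagonal blocks of $X$, so they lie in $[0,1]$. The spectral gap, applied to conjugation, gives
$$
\sum_j\|XU_j-U_jX\|_F^2\ge\lambda\|X-\bar X\|_F^2.\tag{7}
$$

Choose $q$ orthonormal vectors in each $H_u$. Let $G$ act on their span as the adjacency matrix tensored with $I_q$, and as zero on the complement. Then $\|G\|\le3$. By convexity in $x$,
$$
\|\bar XG-G\bar X\|_F^2=2q\sum_{uv\text{ edge}}(x_u-x_v)^2\le2q\,\mathrm{mc}.\tag{8}
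$$

*2. A cut problem on six projectors.* Define matrices $W_{ij}$ on $H$, for $1\le i<j\le6$, by
$$
W_{ij}=I\quad(i\le3<j,\ j\ne i+3),\qquad W_{14}=U_1,\quad W_{25}=U_2,\quad W_{12}=\theta G,
$$
and let the others be zero. For a block-diagonal projector $P=\bigoplus_iP_i$ on $H^6$, put
$$
\mathrm{Cut}(P)=\sum_{i<j}\|P_iW_{ij}-W_{ij}P_j\|_F^2,\qquad \mathrm{Cut}^*=8h+2\theta^2q\,\mathrm{mc}.
$$

Set $X_i=P_i$ for $i\le3$ and $X_i=I-P_i$ for $i>3$. For orthogonal $W$ and projectors $P,P'$,
$$
\|PW-WP'\|_F^2+\|PW-W(I-P')\|_F^2=h.
$$
It follows that
$$
\mathrm{Cut}(P)=8h-\zeta^2+\theta^2\|X_1G-GX_2\|_F^2,\qquad
\zeta^2:=\sum_{i\le3<j}\|X_iW_{ij}-W_{ij}X_j\|_F^2.
$$

The six identity blocks form a cycle through all the indices, so $\|X_i-X_1\|_F=O(\zeta)$. The blocks $W_{14}$ and $W_{25}$ then give $\|X_1U_j-U_jX_1\|_F=O(\zeta)$. By (7), $\|X_i-\bar X_1\|_F=O(\zeta)$. Since $\zeta=O(\sqrt h)$, inequality (8) yields
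$$
\mathrm{Cut}(P)\le\mathrm{Cut}^*+O(\theta^2\zeta\sqrt h)-\zeta^2\le\mathrm{Cut}^*+O(\theta^4h).\tag{9}
$$

Conversely, let every $X_i$ project onto the sum of the $H_u$ on one side of a maximum cut. Then $\mathrm{Cut}(P)=\mathrm{Cut}^*$ and $\operatorname{rank}P=3h$.

*3. Removing the block constraint.* On $H^6$, let $B_0=\bigoplus_i iI$. Let $Q$ be symmetric, with zero diagonal blocks and $Q_{ij}=\xi(j-i)W_{ij}$ for $i<j$. For any orthogonal projector $\Pi$ on $H^6$, define
$$
J(\Pi)=\operatorname{tr}\big(\Pi(Q-B_0^2)\big)+\|\Pi B_0\Pi\|_F^2.
$$
Writing $T_{ij}=(j-i)\Pi_{ij}$ and using $\Pi^2=\Pi$, we obtain
$$
J(\Pi)=\sum_{i<j}\big(2\xi\langle W_{ij},T_{ij}\rangle-\|T_{ij}\|_F^2\big).\tag{10}
$$
We claim that
$$
J(\Pi)\le\xi^2\,\mathrm{Cut}^*+O\big((\xi^2\theta^4+\xi^3)h\big)\quad\text{for every }\Pi,\tag{11}
$$
and that some $\Pi$ of rank $3h$ has $J(\Pi)\ge\xi^2\,\mathrm{Cut}^*-O(\xi^3h)$.

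For (11) we may assume $J(\Pi)\ge0$. Split $\Pi=D+Y$ into its block-diagonal and off-diagonal parts. By (10) and Cauchy–Schwarz, $\|Y\|_F^2=O(\xi^2h)$. Also $\operatorname{tr}(D-D^2)=\|Y\|_F^2$. Rounding the eigenvalues of $D$ to $\{0,1\}$ therefore gives a block-diagonal projector $P$ with $\|D-P\|_1\le2\|Y\|_F^2$.

The off-diagonal part of $\Pi^2=\Pi$ reads $Y=DY+YD+(Y^2)_{\rm off}$. Hence $Y=PY+YP+\mathcal E$ with $\|\mathcal E\|_1=O(\xi^2h)$. Multiplying on both sides by $P$, and then by $P^\perp=I-P$, gives
$$
\|PYP\|_1+\|P^\perp YP^\perp\|_1=O(\xi^2h).
$$

Put $W^\circ_{ij}=P_iW_{ij}P_j^\perp+P_i^\perp W_{ij}P_j$, so that $\sum_{i<j}\|W_{ij}^\circ\|_F^2=\mathrm{Cut}(P)$. The last bound shows that
$$
\langle W_{ij}-W_{ij}^\circ,T_{ij}\rangle=O(\xi^2h).
$$
Completing the square in (10) gives $J(\Pi)\le\xi^2\mathrm{Cut}(P)+O(\xi^3h)$. With (9), this proves (11).

For the lower bound, take $P$ from a maximum cut. Let $Z$ be symmetric, with zero diagonal blocks and $Z_{ij}=W^\circ_{ij}/(j-i)$ for $i<j$. Then $PZP=P^\perp ZP^\perp=0$. The antisymmetric matrix $\Theta=ZP-PZ$ therefore satisfies $\Theta P-P\Theta=Z$. The projector $e^{\xi\Theta}Pe^{-\xi\Theta}$ has rank $3h$ and equals $P+\xi Z+O(\xi^2)$ in operator norm. Substitution in (10) gives the claimed value.

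Now set
$$
A=I+\tfrac{\eta^2}2(Q-B_0^2),\qquad B=\eta B_0.
$$
Expanding the first square below gives
$$
\Gamma(\Pi):=\|\Pi A\Pi\|_F^2+\|\Pi B\Pi\|_F^2=\operatorname{rank}\Pi+\eta^2J(\Pi)+O(\eta^4h).\tag{12}
$$

*4. The three classes.* Put $A_k=A\cos\frac{2\pi k}3+B\sin\frac{2\pi k}3$ for $k=0,1,2$. The observation space is $\mathbb R^6\oplus H^6$, where $\mathbb R^6$ is a sum of three planes. Class $k$ has mean zero and a block-diagonal covariance. This covariance equals $2I$ on plane $k$, $I$ on the other two planes, and $I+\kappa h^{-1/2}A_k$ on $H^6$. Take $r=3h+6$.

We compute the risk of $V=\mathbb R^6\oplus\operatorname{range}\Pi$, working under the standard Gaussian law on $V$. Class $k$ has likelihood ratio $\frac12Y_k\ell_k$. Here the $Y_k$ are independent, with $\mathbb P(Y_k>x)=x^{-2}$ for $x\ge1$. The factor $\ell_k$ is the likelihood ratio of $\mathcal N(0,I+\Delta_k)$, where $\Delta_k$ is the compression of $\kappa h^{-1/2}A_k$. The vectors $(Y_k)$ and $(\ell_k)$ are independent. Thus
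$$
1-R(V)=\tfrac16\,\mathbb EF(\ell_0,\ell_1,\ell_2),\qquad F(z):=\mathbb E\max_kz_kY_k.
$$

Let $z_*=\max_kz_k$, and let $e_1,e_2,e_3$ be the elementary symmetric functions of the $z_k^2$. Integrating the tail of the maximum gives
$$
F(z)=z_*+\frac{e_1}{z_*}-\frac{e_2}{3z_*^3}+\frac{e_3}{5z_*^5}.
$$
With the $e_i$ fixed, the derivative in $z_*$ is $\prod_k(1-z_k^2/z_*^2)$. For $z=\mathbf 1+u$ with $u$ small, we may therefore replace $z_*$ by one at cost $O(|u|^4)$. This gives
$$
F(\mathbf 1+u)=\frac{16}5+\frac{16}{15}\sum_ku_k+\frac4{15}\sum_{k<l}(u_k-u_l)^2+O(|u|^3).\tag{13}
$$
The error bound holds for all $z\ge0$, since $F$ grows linearly.

We have $\|\Delta_k\|_F=O(\kappa)$ and $\|\Delta_k\|=O(\kappa h^{-1/2})$. For $h\ge\kappa^{-2}$ and $0\le j\le4$, Gaussian integration gives
$$
\begin{aligned}
\mathbb E\ell_k\ell_l&=\det(I-\Delta_k\Delta_l)^{-1/2}=1+\tfrac12\operatorname{tr}(\Delta_k\Delta_l)+O(\kappa^4),\\
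\mathbb E\ell_k^j&=\det(I+\Delta_k)^{-\frac{j-1}2}\det\big(I-(j-1)\Delta_k\big)^{-\frac12}
=1+\tfrac{j(j-1)}4\|\Delta_k\|_F^2+O(\kappa^4).
\end{aligned}
$$
Taking a fourth difference in $j$ yields $\mathbb E(\ell_k-1)^4=O(\kappa^4)$, and hence $\mathbb E|\ell_k-1|^3=O(\kappa^3)$. Moreover,
$$
\sum_{k<l}\|\Delta_k-\Delta_l\|_F^2=\frac{9\kappa^2}{2h}\,\Gamma(\Pi).
$$
Taking expectations in (13), with $\mathbb E\ell_k=1$, we conclude that
$$
1-R(V)=\frac8{15}+\frac{\kappa^2}{10h}\Gamma(\Pi)+O(\kappa^3).\tag{14}
$$

*5. The gap.* Every subspace of dimension at most $r$ lies in $\mathbb R^6\oplus\operatorname{range}\Pi$ for some $\Pi$ of rank at most $3h+6$. Every $\Pi$ of rank $3h$ gives a feasible subspace. Combining Step 3 with (14),
$$
\begin{aligned}
1-R_r={}&\frac8{15}+\frac{\kappa^2}{10}\Big(3+8\eta^2\xi^2+2\eta^2\xi^2\theta^2\,\frac qh\,\mathrm{mc}\Big)\\
&+\kappa^2\,O\big(\eta^2\xi^2\theta^4+\eta^2\xi^3+\eta^4+\kappa+h^{-1}\big).
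\end{aligned}
$$
Since $q/h\ge1/(2n)$, the main terms in the two Max-Cut cases differ by at least $g=\kappa^2\eta^2\xi^2\theta^2\gamma/10$.

Choose $\theta$, then $\xi$, then $\eta$, then $\kappa$ so small that the error is below $g/10$ for large $n$ and the covariance bounds hold. Round the covariance entries on $H^6$ to precision $h^{-3}$. By (1), this changes every risk by $o(1)$. The construction takes polynomial time, and $\varepsilon_0=g/10$ separates the two cases.

For the search version, project the returned subspace onto $H^6$, let $\Pi$ be the projector onto the image, and evaluate the main term of (14). Monotonicity of the risk bounds this value from below, and (11) and (12) bound it from above. It therefore separates the two cases as well. ∎

**Remark 1 (More Classes).** Theorem 6 extends to every fixed $K\ge3$ with unequal weights. Give the additional classes total weight $\varepsilon_0/10$ and halve $\varepsilon_0$.

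**Remark 2 (The Surrogates Are Also Hard).** Delete the summand $\mathbb R^6$ and take $r=3h$. The pairwise Bhattacharyya distances are then $\frac1{16}\|\Delta_k-\Delta_l\|_F^2+o(1)$, and the Kullback–Leibler divergences are $\frac14\|\Delta_k-\Delta_l\|_F^2+o(1)$. By (12), maximizing the average of either over three classes has no polynomial-time approximation scheme unless P = NP.

**Remark 3 (Variance Sees Nothing).** Since $A_0+A_1+A_2=0$, the pooled covariance on $H^6$ is the identity. Variance gives no preference among the directions that encode the graph.

## VI. Conclusion and Future Outlook

Assuming P ≠ NP, minimum-risk linear feature extraction for $K\ge2$ Gaussian classes has an additive polynomial-time approximation scheme exactly when $K=2$. For two classes, the error-weighted covariances reduce the search to low-rank corrections of spectral subspaces. The resulting guarantee remains informative when the risk is exponentially small. For three classes, a constant gap is NP-hard even with zero means, the setting in which the two-class problem is solved by eigenvectors.

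### Limitations and Future Research Directions

The dependence on $1/\varepsilon$ in Theorem 4 is quasi-polynomial. We do not know whether two classes admit a fully polynomial scheme, or whether the relative-error scheme can be made polynomial. The algorithms establish complexity bounds and are not practical as stated.

The constant $\varepsilon_0$ is very small, and the hard instances retain about half of the dimensions. The best attainable error for three classes remains to be determined. All results assume known class parameters, so combining them with estimation from samples is a separate problem.
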